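# Near-Optimal Index-Free Algorithms for Convex Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods minimize an average of $n$ smooth convex functions quickly, but they usually need to know which function they are querying. When the sampled index is hidden, the best known oracle complexity for condition number $\kappa$ is $\tilde O((n^2+n\sqrt\kappa)\log(1/\epsilon))$. The known lower bound is $\tilde\Omega(n^2+\sqrt{n\kappa}\log(1/\epsilon))$ (Arjevani et al., 2020). We close this gap up to logarithmic factors with two algorithms, IFAS and IFAC, which query each sampled function at two points.

IFAS needs $\tilde O(n+\sqrt{n\kappa}+\min\{n^2,\sigma^2/(\mu\epsilon)\})$ calls, where $\mu$ is the strong convexity parameter and $\sigma^2$ bounds the gradient variance at the optimum. It also closes the corresponding gap without strong convexity. At fixed confidence, IFAC pays the quadratic cost additively, and each halving of the error costs $\tilde O(n+\sqrt{n\kappa})$ calls. Neither algorithm assumes that the components have a common minimizer.

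## 1 Introduction

Many learning tasks take the form of the **finite-sum** problem

$$\min_{x\in\mathbb R^d}\ F(x)\equiv\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is convex and $L$-smooth. If $F$ is $\mu$-strongly convex and $\kappa=L/\mu$, accelerated variance reduction solves Problem (1) with $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ component gradients (Allen-Zhu, 2017). Such methods use the indices, either to enumerate the components or to maintain a table.

We study the **index-free** setting. The algorithm submits two points and receives the gradients of a random component at both, without learning which component answered. A natural example is a federated server that contacts anonymous, stateless clients.

Arjevani (2017) showed that high accuracy requires $\Omega(n^2)$ calls in this setting. Arjevani et al. (2020) then showed that linear convergence is possible. Their Q-SVRG recovers an exact full gradient from $\tilde O(n^2)$ calls by rounding empirical frequencies to multiples of $1/n$. It pays this price at every snapshot, so its accelerated version behaves like an indexed method on $n^2$ components. This leaves a factor $\sqrt n$ between their upper and lower bounds (see Table 1).

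**Table 1.** Index-free oracle complexities, up to logarithmic factors. Here $R$ bounds the initial distance to a minimizer and $\mathcal L=\lceil\log_2(4LR^2/\epsilon)\rceil$. The IFAS row suppresses powers of $\mathcal L$. The IFAC row suppresses only powers of $\log(n\kappa\mathcal L/\delta)$, where $\delta$ is the failure probability.

| Algorithm | Reference | Strongly convex | Convex |
|---|---|---|---|
| SGD | Stich (2019) | $\kappa\mathcal L+\frac{\sigma^2}{\mu\epsilon}$ | $\frac{LR^2}{\epsilon}+\frac{\sigma^2R^2}{\epsilon^2}$ |
| Accelerated Q-SVRG | Arjevani et al. (2020) | $(n^2+n\sqrt\kappa)\mathcal L$ | $n^2+n\sqrt{LR^2/\epsilon}$ |
| Lower bound, unrestricted $\sigma$ | Arjevani et al. (2020) | $n^2+\sqrt{n\kappa}\,\mathcal L$ | $n^2+\sqrt{nLR^2/\epsilon}$ |
| **IFAS** | This work | $n+\sqrt{n\kappa}+\min\{n^2,\frac{\sigma^2}{\mu\epsilon}\}$ | $n+\sqrt{nLR^2/\epsilon}+\min\{n^2,\frac{\sigma^2R^2}{\epsilon^2}\}$ |
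| **IFAC** | This work | $n^2+(n+\sqrt{n\kappa})\mathcal L$ | – |

The gap leaves the following question open.

> *Can an index-free algorithm attain the accelerated rate of indexed methods on every smooth convex finite sum, at only an additive cost of about $n^2$ calls?*

We show that it can. Our contributions are as follows.

1. We design an accelerated variance-reduced routine that tolerates a small constant relative error in the weight of every component. Its snapshots therefore cost $\tilde O(n)$ calls.
2. We prove that IFAS matches the lower bounds in Table 1 up to logarithmic factors, with and without strong convexity. At moderate accuracy, its $n^2$ term is replaced by the optimal statistical term.
3. We prove that IFAC separates $n^2$ from $\log(1/\epsilon)$ at fixed confidence. We also show that this separation is impossible for expected error under a fixed budget.

These results concern oracle complexity. Each step of our routine solves an explicit convex quadratic program, so it needs more computation than an SVRG step.

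## 2 Related Works

We review methods that avoid indices, and then the acceleration techniques that we use.

### 2.1 Optimization without Indices

SGD and streaming SVRG (Frostig et al., 2015) need no indices, but their bounds grow at least linearly in $\kappa$. Streaming SVRG introduced geometrically growing batches at the reference point, which IFAS also uses. For general distributions, acceleration reduces the number of sequential steps but not the unaccelerated term in the sample count (Woodworth and Srebro, 2021). Jain et al. (2018) obtain a sample speedup for least squares.

The closest work is Arjevani et al. (2020), from which we take the oracle model and the rounding of frequencies. Their Fact 1 combines the bound of Arjevani (2017) with indexed lower bounds such as that of Woodworth and Srebro (2016). It states that, for sufficiently small $\epsilon$, reaching expected error $\epsilon$ requires in the worst case the number of calls in the lower-bound row of Table 1.

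### 2.2 Accelerated and Model-Based Methods

Snapshot estimators originate with SVRG (Johnson and Zhang, 2013). Coupling the query point to the snapshot in order to absorb variance is due to Allen-Zhu (2017). We use the two-sequence coupling of Zhou et al. (2018), with random snapshot updates as in Kovalev et al. (2020) and Li (2021).

Replacing a linear model by a piecewise linear one is familiar from model-based stochastic optimization (Asi and Duchi, 2019; Chadha et al., 2022). Our model is the worst case of a linear function over interval uncertainty, as in robust linear programming (Soyster, 1973). The new step is to bound the error of this model by Bregman divergences that the accelerated iteration itself controls.

## 3 Preliminaries

### 3.1 Notations

Let $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. Fix a minimizer $x^*$ of $F$. We write $h(x)=F(x)-F(x^*)$ and $g_i^*=\nabla f_i(x^*)$, so that $\sum_i g_i^*=0$. The Bregman divergences are

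$$D_i(u,x)=f_i(u)-f_i(x)-\langle\nabla f_i(x),u-x\rangle,\qquad D=\frac1n\sum_iD_i.$$

A *batch* is a set of independent oracle calls at the same points.

### 3.2 Assumptions

**Assumption 3.1 (Smoothness and Convexity).** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 3.2 (Strong Convexity).** $F$ is $\mu$-strongly convex with $\mu>0$.

**Assumption 3.3 (Index-Free Oracle).** A call at $(x,x')$ returns $(\nabla f_i(x),\nabla f_i(x'))$. The index $i$ is uniform on $[n]$, independent of the past, and not revealed.

**Assumption 3.4 (Known Bounds).** The algorithm knows $n,L,\mu$, a point $x^0$, and bounds $R\ge\|x^0-x^*\|$ and $\sigma^2\ge\frac1n\sum_i\|g_i^*\|^2$.

Q-SVRG uses the same two-point oracle. The value $\sigma=\infty$ is allowed, so Assumption 3.4 places no restriction on heterogeneity. Throughout, $0<\epsilon\le LR^2$.

## 4 Index-Free Accelerated Algorithms

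Both algorithms repeatedly call one routine. Given a confidence parameter $\ell\ge1$, specified in Section 5, we set

$$\eta=\frac1{200},\quad b=\Big\lceil\frac{3n\ell}{\eta^2}\Big\rceil,\quad p=\frac1b,\quad\tau=\min\Big\{\frac12,\sqrt{\frac b\kappa}\Big\},\quad T=\Big\lceil\frac b{\eta\tau}\Big\rceil.\tag{2}$$

### 4.1 RAVR Routine

**Algorithm 1: Robust Accelerated Variance Reduction, RAVR$(\tilde x,\hat g)$**

1. **Input:** an anchor $\tilde x$ and an estimate $\hat g$ of $\nabla F(\tilde x)$.
2. Set $c=(1-5\eta)\hat g$, $z_0=w_0=\tilde x$ and $M_0(z)=\langle c,z-\tilde x\rangle$.
3. **For** $t=0,\dots,T-1$, perform lines 4–7.
4. Set $y_t=\tau z_t+(1-\tau)w_t$. Use one call to obtain $v_t=\nabla f_i(y_t)-\nabla f_i(w_t)$.
5. Set $z_{t+1}=\arg\min_z\{\langle v_t,z\rangle+M_t(z)+\frac{3L\tau}2\|z-z_t\|^2\}$ and $x_{t+1}=\tau z_{t+1}+(1-\tau)w_t$.
6. With probability $1-p$, keep $(w_{t+1},M_{t+1})=(w_t,M_t)$.
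7. Otherwise *refresh*. Set $w_{t+1}=x_{t+1}$, use $b$ calls to obtain $a_j=\nabla f_{i_j}(w_{t+1})-\nabla f_{i_j}(\tilde x)$, and set
$$M_{t+1}(z)=\Big\langle c+\frac1b\sum_{j=1}^ba_j,\ z-\tilde x\Big\rangle+\frac{2\eta}b\sum_{j=1}^b|\langle a_j,z-\tilde x\rangle|.$$
8. **Output:** $w_t$, with $t$ uniform on $\{0,\dots,T-1\}$.

If more than $2pT+\ell$ refreshes are requested, the routine stops and returns $\tilde x$. Its number of calls is therefore at most

$$B:=3T+b\ell=O(n\ell^2+\sqrt{n\kappa\ell}).\tag{3}$$

At line 7, the batch gives each component a weight within a factor $1\pm\eta$ of $1/n$, with high probability. The absolute values make the model dominate the exact linear term at every $z$. As a result, the analysis pays for the model error only at a fixed comparison point, and never at the momentum iterate $z_{t+1}$.

At line 2, shrinking $\hat g$ ensures that no component is overweighted at the anchor. Convexity then gives a one-sided bound on the anchor error.

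Line 5 uses no oracle calls. The $a_j$ take at most $n$ distinct values, so its dual is a box-constrained quadratic program in at most $n$ variables.

### 4.2 IFAS Algorithm with Sampled Anchors

**Algorithm 2: Index-Free Acceleration with Sampled Anchors (IFAS)**

1. **For** $j=1,\dots,\mathcal L$, perform lines 2–4.
2. Set $N_j=300(3/4)^{\mathcal L-j}\sigma^2/(\mu\epsilon)$ and $s_j=\min\{n,1+\lfloor N_j/b\rfloor\}$. Draw $s_jb$ gradients at $x^{j-1}$.
3. If $s_j<n$, let $\hat g$ be their mean. If $s_j=n$, round the frequency of each distinct gradient to the nearest multiple of $1/n$, and let $\hat g$ be the resulting weighted sum.
4. Set $x^j=\mathrm{RAVR}(x^{j-1},\hat g)$.
5. **Output:** $x^{\mathcal L}$ if $\|x^{\mathcal L}-x^0\|\le(1+\sqrt\kappa)R$, and $x^0$ otherwise.

The rounding at line 3 is the Q-SVRG estimator. IFAS uses it at most $\mathcal L$ times.

### 4.3 IFAC Algorithm with Clustered Anchors

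IFAC reuses counts across accuracy levels. For $\theta\ge0$, join $i,j\in[n]$ when $\|\nabla f_i(x)-\nabla f_j(x)\|\le\theta$. Let $\mathcal P(x,\theta)$ be the partition of $[n]$ into connected components, which we call *cells*. Given $\delta\in(0,1)$, set

$$\Lambda=10n\kappa^2\sqrt{\mathcal L/\delta},\quad r_k=LR\Lambda^{-k},\quad J=\lceil5\log_2\Lambda\rceil,\quad K=\lceil\mathcal L/\log_2\Lambda\rceil.$$

Stage $k$ holds a point $x^k$ and a *directory* for $\mathcal Q_k=\mathcal P(x^k,3r_k)$. The directory lists the distinct gradients at $x^k$, their cells, and the exact cell sizes. It therefore identifies the cell of a sampled component from its gradient at $x^k$.

The procedure **Census**$(x,s)$ makes $sb$ calls at $(x,x^k)$. A *type* is a maximal set $A\subseteq[n]$ of indices that share a cell of $\mathcal Q_k$ and a gradient $g_A$ at $x$. The type of each answer is observable. Let $\hat n_A$ be $n$ times its empirical frequency, and assign masses as follows.

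- If $\hat n_A<s+\frac12$, the type is *light*, and $m_A$ is the integer nearest to $\hat n_A$.
- The other types are *heavy*. In each cell $C$ they receive $m_A=\rho_C\hat n_A$, with $\rho_C$ chosen so that $\sum_{A\subseteq C}m_A=|C|$.

Census returns $\hat g=\frac1n\sum_Am_Ag_A$. It also returns the largest distance $\omega$ between gradients of heavy types in a common cell, with $\omega=0$ if there is no such pair.

**Algorithm 3: Index-Free Acceleration with Clustered Anchors (IFAC)**

1. Build the directory for $\mathcal Q_0$ by rounding the frequencies of $nb$ gradients at $x^0$.
2. **For** $k=0,\dots,K-1$, attempt lines 3–5 with $s=1,2,4,\dots,2^{\lceil\log_2(2n)\rceil}$ until an attempt is accepted.
3. Set $x=x^k$. Repeat $J$ times: obtain $\hat g$ from Census$(x,s)$ and replace $x$ by RAVR$(x,\hat g)$.
4. Obtain $(\hat g,\omega)$ from a new Census$(x,s)$.
5. If $\|\hat g\|+\omega\le r_{k+1}/\kappa$, accept $x^{k+1}=x$. Cluster the gradients seen at line 4 with threshold $3r_{k+1}$, and record the total mass $m_A$ in each cluster as its size.
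6. **Output:** $x^K$.

IFAC stops and returns $x^0$ if all attempts of a stage fail or an instruction cannot be carried out. The point of Census is that the largest group in a cell need not be counted directly, because its size follows by subtraction.

## 5 Convergence Analysis

This section states the guarantees. The proofs are in the Appendix.

### 5.1 Convergence Properties of the RAVR Routine

Our Lyapunov function is the symmetrized Bregman divergence

$$\Phi(x)=\langle\nabla F(x),x-x^*\rangle=h(x)+D(x^*,x).$$

It satisfies $\mu\|x-x^*\|^2\le\Phi(x)\le L\|x-x^*\|^2$.

For $\mathcal E\ge0$, we call $\hat g$ *$\mathcal E$-admissible at $\tilde x$* if $\hat g=\sum_iq_i\nabla f_i(\tilde x)$ for some weights satisfying

$$|nq_i-1|\le5\eta\ \ \text{for all }i,\qquad\Big|\Big\langle\sum_iq_ig_i^*,x-x^*\Big\rangle\Big|\le\frac{h(x)}4+\mathcal E\ \ \text{for all }x.\tag{4}$$

The algorithm need not know these weights.

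**Theorem 5.1.** *Let Assumptions 3.1–3.3 hold, and let $\hat g$ be $\mathcal E$-admissible at $\tilde x$. Consider Algorithm 1 without its early stop, with each refresh batch conditioned on every index having frequency in $[(1-\eta)/n,(1+\eta)/n]$. Its output $x^+$ satisfies*

$$\mathbb E\,\Phi(x^+)\le\tfrac12\Phi(\tilde x)+3\mathcal E.$$

Lemma A.3 bounds the probability that the actual routine differs from this version. The remaining theorems concern the actual algorithms.

### 5.2 Convergence Properties of the IFAS Algorithm

**Theorem 5.2.** *Let Assumptions 3.1–3.4 hold, and set $\ell=\lceil\ln(10^4n\kappa^2\mathcal L\cdot LR^2/\epsilon)\rceil$. The output $\hat x$ of Algorithm 2 satisfies $\mathbb E\,h(\hat x)\le\epsilon$. The number of calls is always*

$$O\Big(\mathcal L\big(n\ell^2+\sqrt{n\kappa\ell}\big)+\min\Big\{n^2\ell\mathcal L,\ \frac{\sigma^2}{\mu\epsilon}\Big\}\Big).$$

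**Theorem 5.3.** *Let Assumptions 3.1, 3.3 and 3.4 hold, without strong convexity. Apply Algorithm 2 to $f_i+\frac\mu2\|\cdot-x^0\|^2$, with $\mu=\epsilon/R^2$, smoothness bound $2L$, and the original $\sigma$. Then $\mathbb E\,h(\hat x)\le2\epsilon$, and the number of calls is*

$$\tilde O\Big(n+\sqrt{\frac{nLR^2}\epsilon}+\min\Big\{n^2,\frac{\sigma^2R^2}{\epsilon^2}\Big\}\Big).$$

**Remark 5.4.** With $\sigma=\infty$, these bounds are $\tilde O(n^2+\sqrt{n\kappa})$ and $\tilde O(n^2+\sqrt{nLR^2/\epsilon})$. They match the lower bounds of Table 1 up to logarithmic factors, under the same expected-error criterion. In the strongly convex case, the gain over accelerated Q-SVRG begins at $\kappa\approx n^2$ and reaches a factor $\sqrt n$ at $\kappa\approx n^3$.

### 5.3 Convergence Properties of the IFAC Algorithm

**Theorem 5.5.** *Let Assumptions 3.1–3.4 hold with $\sigma=\infty$. Set $P=KJ\lceil\log_2(4n)\rceil$, $\ell=\lceil\ln(2000n\kappa P/\delta)\rceil$ and $\chi=\ln(2n\kappa\mathcal L/\delta)$. With probability at least $1-\delta$, Algorithm 3 returns $\hat x$ with $h(\hat x)\le\epsilon$ after*

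$$O\Big(n^2\chi^3+\big(n\chi^2+\sqrt{n\kappa\chi}\big)\,\chi\,(\mathcal L+\chi)\Big)$$

*calls.*

**Remark 5.6.** The accuracy enters $\chi$ only through an iterated logarithm. Up to powers of $\chi$, the cost is thus $n^2$ plus the indexed rate $(n+\sqrt{n\kappa})\mathcal L$.

The next proposition uses a standard two-hypothesis argument, as does Arjevani (2017). It shows that the statistical term of Theorem 5.2 is necessary, and explains why Theorem 5.5 is stated at fixed confidence.

**Proposition 5.7.** *Let $n\ge6$ and $\epsilon\le\mu R^2/16$. Consider an algorithm that makes at most $N$ calls on every instance satisfying Assumptions 3.1–3.4.*

1. *If $\sigma^2\ge576\mu\epsilon$, guaranteeing $\mathbb E\,h\le\epsilon$ requires $N=\Omega(\min\{n^2,\sigma^2/(\mu\epsilon)\})$.*
2. *If $\sigma=\infty$, guaranteeing $\mathbb E\,h\le\epsilon$ requires $N\ge\frac{n^2}{16}\ln\frac{\mu R^2}{8\epsilon}$. Guaranteeing $h\le\epsilon$ with probability $1-\delta$ requires $N\ge\frac{n^2}{16}\ln\frac1{4\delta}$.*

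Taking $\mu=16\epsilon/R^2\le L$ in part 1 gives the statistical term of Theorem 5.3.

## 6 Conclusion

We determined, up to logarithmic factors, the complexity of smooth convex finite-sum optimization with a two-point index-free oracle. Hiding the indices adds about $n^2$ calls and leaves the accelerated term unchanged. The reason is that, for convex components, acceleration needs the snapshot weights only to constant relative accuracy. We have not optimized the logarithmic factors, and we do not know whether steps as cheap as those of SVRG can attain the same bounds.

## A Appendix

We begin with three lemmas shared by the analyses.

**Lemma A.1.** *Under Assumption 3.1, for all $u,w,x$,*

$$\|\nabla f_i(u)-\nabla f_i(x)\|^2\le2LD_i(u,x),\tag{5}$$

$$\langle\nabla f_i(w)-\nabla f_i(x),u-x\rangle=D_i(u,x)+D_i(x,w)-D_i(u,w).\tag{6}$$

*Under Assumption 3.2, for all $\xi,x$,*

$$|\langle\xi,x-x^*\rangle|\le h(x)/8+4\|\xi\|^2/\mu.\tag{7}$$

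*Proof.* Inequality (5) is part of Theorem 2.1.5 of Nesterov (2004). Expanding the definitions gives (6). For (7), use $\|x-x^*\|\le\sqrt{2h(x)/\mu}$ and the arithmetic–geometric mean inequality. ∎

**Lemma A.2.** *Fix a partition of $[n]$ and an integer $s\ge1$. Draw $N\ge sb$ independent uniform indices, and let $\hat n_A$ be $n$ times the frequency of the part $A$. With probability at least $1-2ne^{-\ell}$,*

$$\big|\hat n_A-|A|\big|\le\eta\sqrt{|A|/s}\quad\text{for every part }A.\tag{8}$$

*Proof.* Apply the multiplicative Chernoff bound with relative deviation $\eta/\sqrt{|A|s}\le1$. A given part fails with probability at most $2\exp(-\eta^2N/(3ns))\le2e^{-\ell}$. There are at most $n$ parts. ∎

Call a batch *good* if (8) holds for the following partition and parameter, which are determined before the batch is drawn.

| Batch | Partition | Parameter |
|---|---|---|
| Refresh, or unrounded anchor in IFAS | Singletons | $1$ |
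| Rounded batch of size $nb$ | Indices with equal gradients | $n$ |
| Census$(x,s)$ | Types | $s$ |

A good rounded batch recovers every multiplicity exactly. In the *ideal execution* of an algorithm, each batch is drawn conditionally on being good, and RAVR never stops early. The single calls at line 4 of RAVR and the refresh coins keep their original laws.

**Lemma A.3.** *Suppose an algorithm calls RAVR at most $P$ times and draws at most $3P$ other batches. Its actual and ideal executions can be coupled so that they differ with probability at most $10^3n\kappa Pe^{-\ell}$.*

*Proof.* Use the same randomness in both executions, except that the ideal one redraws a bad batch until it is good. They agree until a bad batch or an early stop occurs.

The number $X$ of refreshes in one ideal RAVR call is binomial. Since $1/\tau\le2\sqrt\kappa$, its mean satisfies $pT\le1+1/(\eta\tau)\le401\kappa$. Also $\mathbb Ee^X\le e^{2pT}$, so $\Pr(X>2pT+\ell)\le e^{-\ell}$. A union bound gives failure probability at most $P[(401\kappa+3)2n+1]e^{-\ell}$, which is within the stated bound. ∎

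### A.1 Convergence Analysis of the RAVR Routine

We work in the ideal execution with fixed inputs. Define

$$G(x)=h(x)-\langle\nabla F(\tilde x)-c,x-x^*\rangle,\qquad\varepsilon_t(u)=M_t(u)-\langle\nabla G(w_t),u-\tilde x\rangle.$$

The function $G$ differs from $F$ by an affine function, so its Bregman divergence is $D$. Moreover, $G(x^*)=0$ and $\nabla G(w)=c+\nabla F(w)-\nabla F(\tilde x)$. A bar denotes the expected average over iterations, for example $\overline{G(w)}=\frac1T\sum_{t=0}^{T-1}\mathbb E\,G(w_t)$.

**Lemma A.4.** *We have $\varepsilon_t(\tilde x)=0$, and for every $u$,*

$$0\le\varepsilon_t(u)\le4\eta\big[D(u,\tilde x)+D(\tilde x,w_t)+D(u,w_t)\big].\tag{9}$$

*Proof.* Before the first refresh, $\varepsilon_t\equiv0$. Afterwards, let $\pi_i$ be the frequency of $i$ in the current batch, and put $\alpha_i=\langle\nabla f_i(w_t)-\nabla f_i(\tilde x),u-\tilde x\rangle$. Then

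$$\varepsilon_t(u)=\sum_i\big[(\pi_i-1/n)\alpha_i+2\eta\pi_i|\alpha_i|\big].$$

Since $|n\pi_i-1|\le\eta$, the $i$-th summand lies in $[0,4\eta|\alpha_i|/n]$. By (6) and $D_i\ge0$,

$$|\alpha_i|\le D_i(u,\tilde x)+D_i(\tilde x,w_t)+D_i(u,w_t).$$

Summing proves (9). All $\alpha_i$ vanish at $u=\tilde x$. ∎

**Lemma A.5.** *For every fixed $u$,*

$$\overline{G(w)}-G(u)+\overline{D(u,y)}\le\eta\big(G(\tilde x)-\inf G\big)+\tfrac32\eta\mu\|\tilde x-u\|^2+\overline{\varepsilon(u)}.\tag{10}$$

*Proof.* Write $\Delta_t=z_{t+1}-z_t$. The definitions give

$$x_{t+1}-y_t=\tau\Delta_t=(1-\tau)(w_t-y_t)+\tau(u-y_t)+\tau(z_{t+1}-u).$$

Smoothness of $G$ at $y_t$ therefore yields

$$\begin{aligned}G(x_{t+1})\le{}&(1-\tau)\big[G(w_t)-D(w_t,y_t)\big]+\tau\big[G(u)-D(u,y_t)\big]\\&+\tau\langle\nabla G(y_t),z_{t+1}-u\rangle+\tfrac{L\tau^2}2\|\Delta_t\|^2.\end{aligned}\tag{11}$$

Let $e_t=v_t-(\nabla F(y_t)-\nabla F(w_t))$, so that $\nabla G(y_t)=\nabla G(w_t)+v_t-e_t$. Using first $\varepsilon_t(z_{t+1})\ge0$, and then strong convexity of the objective at line 5, we obtain

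$$\begin{aligned}\langle\nabla G(w_t)+v_t,z_{t+1}-u\rangle&\le\langle v_t,z_{t+1}-u\rangle+M_t(z_{t+1})-M_t(u)+\varepsilon_t(u)\\&\le\tfrac{3L\tau}2\big(\|z_t-u\|^2-\|z_{t+1}-u\|^2-\|\Delta_t\|^2\big)+\varepsilon_t(u).\end{aligned}\tag{12}$$

Young's inequality gives

$$-\tau\langle e_t,z_{t+1}-u\rangle\le-\tau\langle e_t,z_t-u\rangle+\frac{\|e_t\|^2}{4L}+L\tau^2\|\Delta_t\|^2.\tag{13}$$

Let $\mathbb E_t$ condition on the history before line 4. Then $\mathbb E_te_t=0$, and (5) gives $\mathbb E_t\|e_t\|^2\le2LD(w_t,y_t)$.

Insert (12) and (13) into (11). The terms in $\|\Delta_t\|^2$ cancel. The coefficient of $D(w_t,y_t)$ is $\tau-\frac12\le0$. Hence

$$\begin{aligned}\mathbb E_tG(x_{t+1})-G(w_t)\le{}&\tau\big[G(u)-G(w_t)-D(u,y_t)+\varepsilon_t(u)\big]\\&+\tfrac{3L\tau^2}2\big(\|z_t-u\|^2-\mathbb E_t\|z_{t+1}-u\|^2\big).\end{aligned}$$

By the refresh rule, the left side equals $(\mathbb E_tG(w_{t+1})-G(w_t))/p$. Take expectations, sum over $t$, and divide by $\tau T$. The claim follows because (2) gives $1/(p\tau T)\le\eta$ and $L\tau/T\le\eta L\tau^2/b\le\eta\mu$. ∎

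**Lemma A.6.** *For every fixed $u$,*

$$\overline{D(u,w)}\le\eta D(u,\tilde x)+2\,\overline{D(u,y)}.\tag{14}$$

*Proof.* Let $W_t,X_t,Y_t$ be the expectations of $D(u,w_t),D(u,x_t),D(u,y_t)$, respectively. Unrolling $W_t=(1-p)W_{t-1}+pX_t$ gives

$$\sum_{t=0}^{T-1}W_t\le\frac{W_0}p+\sum_{t=1}^{T-1}X_t.$$

If step $t-1$ does not refresh, then $y_t=x_t$. That coin is independent of $x_t$, so $Y_t\ge(1-p)X_t\ge X_t/2$. Divide by $T$ and use $1/(pT)\le\eta$. ∎

**Proof of Theorem 5.1.** Put $\Phi_0=\Phi(\tilde x)$ and $S=\Phi_0+\mathcal E$.

*Step 1: the anchor error.* Let $\lambda_i=1/n-(1-5\eta)q_i$. By (4), $0\le\lambda_i\le10\eta/n$. Since $\sum_ig_i^*=0$,

$$G(x)=h(x)-\sum_i\lambda_i\langle\nabla f_i(\tilde x)-g_i^*,x-x^*\rangle+(1-5\eta)\Big\langle\sum_iq_ig_i^*,x-x^*\Big\rangle.$$

By (6), the $i$-th inner product in the first sum is at most $D_i(x,x^*)+D_i(x^*,\tilde x)$. At $x=\tilde x$ it is nonnegative, by convexity of $f_i$. Using (4), $D(x,x^*)=h(x)$ and $\frac34-10\eta\ge\frac12$, we get

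$$G(x)\ge\tfrac12h(x)-10\eta\Phi_0-\mathcal E,\qquad G(\tilde x)\le\tfrac54\Phi_0+\mathcal E.\tag{15}$$

In particular, $G(\tilde x)-\inf G\le2S$.

*Step 2: comparison with the anchor.* Take $u=\tilde x$ in (10). The model error vanishes there, so $\overline{D(\tilde x,y)}\le2(1+\eta)S$. By (14),

$$\overline{D(\tilde x,w)}\le5S.\tag{16}$$

*Step 3: comparison with the minimizer.* Let $U=\overline{h(w)}$ and $V=\overline{D(x^*,w)}$, so that $\mathbb E\,\Phi(x^+)=U+V$. Take $u=x^*$ in (10). Bound its left side by (14) and (15), and its right side by (9) and (16). This gives

$$\tfrac12U-10\eta\Phi_0-\mathcal E+\tfrac12(V-\eta\Phi_0)\le2\eta S+\tfrac32\eta\Phi_0+4\eta(\Phi_0+5S+V).$$

Therefore

$$(\tfrac12-4\eta)(U+V)\le38\eta\Phi_0+(1+22\eta)\mathcal E.$$

With $\eta=1/200$, this reads $0.48(U+V)\le0.19\Phi_0+1.11\mathcal E$, which proves the theorem. ∎

### A.2 Convergence Analysis of the IFAS Algorithm

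**Proof of Theorem 5.2.** Consider iteration $j$ of the ideal execution. If $s_j=n$, then $\hat g$ is exact and hence $0$-admissible.

Otherwise, let $q_i$ be the empirical frequencies and put $\xi=\sum_iq_ig_i^*$. By (7) and (8), $\hat g$ is admissible with $\mathcal E=4\|\xi\|^2/\mu$. Without conditioning, $\mathbb E\|\xi\|^2\le\sigma^2/(s_jb)$. The batch is good with probability at least $1/2$, so conditioning at most doubles this bound. Also $s_jb\ge N_j$.

In both cases, Theorem 5.1 gives

$$\mathbb E\,\Phi(x^j)\le\tfrac12\mathbb E\,\Phi(x^{j-1})+0.08\,(4/3)^{\mathcal L-j}\epsilon.\tag{17}$$

Unrolling yields

$$\mathbb E\,\Phi(x^{\mathcal L})\le2^{-\mathcal L}LR^2+0.08\,\epsilon\sum_{k\ge0}(2/3)^k\le\epsilon/2.$$

The output rule never increases $h$. Indeed, a rejected point is farther than $\sqrt\kappa R$ from $x^*$, so its error exceeds $LR^2/2\ge h(x^0)$. The rule also ensures $\|\hat x-x^*\|\le3\sqrt\kappa R$, and hence $h(\hat x)\le5\kappa LR^2$, in every execution.

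By Lemma A.3 with $P=\mathcal L$, the actual and ideal executions differ with probability at most $\epsilon/(10\kappa LR^2)$. The actual expected error is therefore at most $\epsilon/2+\epsilon/2$.

The RAVR calls cost at most $\mathcal LB$. The anchor batches cost at most $\min\{\mathcal Lnb,\ \mathcal Lb+1200\sigma^2/(\mu\epsilon)\}$. Now apply (3). ∎

**Proof of Theorem 5.3.** Let $x_\mu$ minimize the regularized objective, and let $h_\mu$ be the suboptimality for that objective. The symbols $x^*,g_i^*,D,h$ still refer to the original problem. Comparing the regularized values at $x_\mu$ and $x^*$ gives

$$\|x_\mu-x^0\|\le R,\qquad h(x)\le h_\mu(x)+\epsilon/2\ \ \text{for all }x.\tag{18}$$

Also $D(x,x_\mu)\le h_\mu(x)$, since regularization only increases the Bregman divergence.

Only the admissibility of unrounded anchors needs a new argument. The regularized component gradients at $x_\mu$ are $g_i^\mu=\nabla f_i(x_\mu)-\nabla F(x_\mu)$. Since $\sum_iq_i=1$,

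$$\sum_iq_ig_i^\mu=\xi+\sum_i(q_i-1/n)\big(\nabla f_i(x_\mu)-g_i^*\big),\qquad\xi=\sum_iq_ig_i^*.$$

By (6), (8) and (18), the inner product of the second term with $x-x_\mu$ has absolute value at most

$$\eta\big[D(x,x_\mu)+h(x_\mu)+h(x)\big]\le2\eta h_\mu(x)+\eta\epsilon.$$

Apply (7) to $\xi$ for the regularized objective. Since $2\eta\le1/8$, the estimate is admissible with $\mathcal E=4\|\xi\|^2/\mu+\eta\epsilon$.

This adds $3\eta\epsilon$ to (17), and at most $6\eta\epsilon$ to the final error. The proof of Theorem 5.2 thus gives $\mathbb E\,h_\mu(\hat x)\le1.03\epsilon$, and (18) gives $\mathbb E\,h(\hat x)\le2\epsilon$. Substituting $\mu=\epsilon/R^2$ and $\kappa=2LR^2/\epsilon$ gives the number of calls. ∎

### A.3 Convergence Analysis of the IFAC Algorithm

Write $\mathcal P\preceq\mathcal P'$ if $\mathcal P$ refines $\mathcal P'$, and let $\mathcal P_k^*=\mathcal P(x^*,r_k)$ for $k\ge-1$. Call stage $k$ *valid* if its directory is correct and $L\|x^k-x^*\|\le r_k$.

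By smoothness, $L\|x-x'\|\le r$ implies $\mathcal P(x,\theta)\preceq\mathcal P(x',\theta+2r)$. Since $\Lambda\ge5$, a valid stage satisfies

$$\mathcal P_{k+2}^*\preceq\mathcal P_k^*\preceq\mathcal Q_k\preceq\mathcal P(x^*,5r_k)\preceq\mathcal P_{k-1}^*.\tag{19}$$

For $C\in\mathcal Q_k$, let its *core* $C^\circ$ be a largest cell of $\mathcal P_{k+2}^*$ inside $C$. Put $d_k=\max_C|C\setminus C^\circ|$. Two indices in a core are joined by a path of fewer than $n$ edges, so

$$\|g_i^*-g_j^*\|\le nr_{k+2}\quad\text{for }i,j\in C^\circ.\tag{20}$$

Cores are used only in the analysis.

**Lemma A.7.** *In a valid stage, a good Census$(x,s)$ has the following properties.*

1. *Every type is observed. Light types have exact masses, and the heavy types of each cell have the exact total mass.*
2. *$\|\hat g-\nabla F(x)\|\le\omega$.*
3. *If $s\ge2d_k$, then $\omega\le nr_{k+2}+2L\|x-x^*\|$, and $\hat g$ is admissible at $x$ with $\mathcal E=n^2r_{k+2}^2/(400\mu)$.*

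*Proof.* By (8), $\hat n_A\in[(1-\eta)|A|,(1+\eta)|A|]$, so every type is observed. If $|A|\le s$, the error in (8) is at most $\eta$, so $A$ is light and $m_A=|A|$. If $|A|\ge s+1$, then

$$\hat n_A\ge(s+1)(1-\eta/s)>s+\tfrac12,$$

so $A$ is heavy. Since $|C|$ is known exactly, part 1 follows. It also follows that $\rho_C\in[(1+\eta)^{-1},(1-\eta)^{-1}]$, and therefore

$$\big|m_A-|A|\big|\le\frac{2\eta}{1-\eta}|A|\le\tfrac52\eta|A|.\tag{21}$$

The errors $m_A-|A|$ vanish on light types and sum to zero within each cell. In $\hat g-\nabla F(x)=\frac1n\sum_A(m_A-|A|)g_A$, we may thus subtract one heavy gradient from all heavy gradients of the same cell. By (21), the norm is at most $\frac52\eta\omega\le\omega$. This proves part 2.

Now let $s\ge2d_k$. Every heavy type $A\subseteq C$ has $|A|>2d_k$, so $|A\cap C^\circ|\ge|A|/2$. Choosing a core member from each heavy type, (20) and smoothness give the bound on $\omega$.

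For admissibility, define

$$nq_i=1+\frac{m_A-|A|}{|A\cap C^\circ|}\quad\text{if }i\in A\cap C^\circ\text{ and }A\text{ is heavy},$$

and $nq_i=1$ otherwise. By (21), $|nq_i-1|\le5\eta$. Each type has total weight $m_A/n$, so $\hat g=\sum_iq_i\nabla f_i(x)$.

The deviations $q_i-1/n$ are supported on the cores and sum to zero on each core. By (20) and $\sum_ig_i^*=0$,

$$\Big\|\sum_iq_ig_i^*\Big\|\le5\eta nr_{k+2}=nr_{k+2}/40.$$

Inequality (7) completes the proof. ∎

**Lemma A.8.** *In the ideal execution, every stage reached is valid. Conditionally on the past, an attempt with $s\ge2d_k$ is accepted with probability at least $1-\beta$, where $\beta=\delta/(2\mathcal L)$.*

*Proof.* Stage 0 is valid because $r_0=LR$ and its batch is good. Suppose a valid stage accepts $x$. Lemma A.7 gives $\|\nabla F(x)\|\le r_{k+1}/\kappa$, so strong convexity gives $L\|x-x^*\|\le r_{k+1}$.

All gradients at $x$ are observed, so line 5 finds the cells of $\mathcal Q_{k+1}$. Each is a union of types. Since $\omega\le3r_{k+1}$, the heavy types of an old cell all lie in one new cell. By part 1 of Lemma A.7, the recorded sizes are exact. The next stage is therefore valid.

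Now let $s\ge2d_k$. We have $\Phi(x^k)\le r_k^2/L$, $r_k=\Lambda^2r_{k+2}$ and $2^{-J}\le\Lambda^{-5}$. By Theorem 5.1 and Lemma A.7, the candidate $x$ satisfies

$$\mathbb E\,\Phi(x)\le2^{-J}\frac{r_k^2}L+\frac{6n^2r_{k+2}^2}{400\mu}\le\frac{n^2r_{k+2}^2}\mu.$$

By Markov's inequality, $L\|x-x^*\|\le n\kappa r_{k+2}/\sqrt\beta$ with probability at least $1-\beta$. On that event, Lemma A.7 gives

$$\|\hat g\|+\omega\le\|\nabla F(x)\|+2\omega\le5L\|x-x^*\|+2nr_{k+2}\le\frac{7n\kappa r_{k+2}}{\sqrt\beta}\le\frac{r_{k+1}}\kappa.$$

The last inequality uses $\Lambda\ge7n\kappa^2/\sqrt\beta$. ∎

**Lemma A.9.** *Over any sequence of valid stages, $\sum_kd_k\le3n\ln n$.*

*Proof.* We use the entropy form of the usual smaller-half argument. Let $\mathcal H(\mathcal P)=\sum_{C\in\mathcal P}|C|\ln|C|$, which lies in $[0,n\ln n]$. Splitting a cell $C$ into parts, the largest of which is $C^\circ$, reduces $\mathcal H$ by at least

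$$|C|\ln\frac{|C|}{|C^\circ|}\ge|C|-|C^\circ|.$$

In particular, refinement never increases $\mathcal H$. By (19),

$$d_k\le\mathcal H(\mathcal Q_k)-\mathcal H(\mathcal P_{k+2}^*)\le\mathcal H(\mathcal P_{k-1}^*)-\mathcal H(\mathcal P_{k+2}^*).$$

The sum telescopes and leaves at most three positive terms. ∎

**Proof of Theorem 5.5.** The last value of $s$ is at least $2n>2d_k$, so every stage has a value with $s\ge2d_k$ available. By Lemma A.8 and $K\le\mathcal L$, with probability at least $1-\delta/2$ every stage of the ideal execution ends no later than its first such attempt. On this event,

$$h(x^K)\le\frac{r_K^2}{2L}=\frac{LR^2}{2\Lambda^{2K}}\le\epsilon.$$

The values of $s$ tried in stage $k$ then sum to at most $2+8d_k$. Each attempt uses $J+1$ censuses, and there are at most $P$ RAVR calls overall. By Lemma A.9, the total number of calls, with each RAVR call charged $B$, is at most

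$$nb+(J+1)\,b\,(2K+24n\ln n)+PB.$$

We have $J,\ell=O(\chi)$, $b=O(n\chi)$, $KJ=O(\mathcal L+\chi)$ and $P=O(\chi(\mathcal L+\chi))$. Together with (3), these give the stated bound.

Finally, by Lemma A.3, the actual execution agrees with the ideal one except with probability $\delta/2$. When they agree, no RAVR call exceeds $B$ oracle calls. ∎

### A.4 Proof of Proposition 5.7

Work in dimension one with $x^0=0$. Let $f_i(x)=\frac\mu2x^2-a\varsigma_ix$, where the signs $\varsigma_i\in\{-1,1\}$ have mean either $\beta$ or $-\beta$. Attainable means are spaced $2/n$ apart. We have $x^*=\pm a\beta/\mu$ and $\frac1n\sum_i(g_i^*)^2\le a^2$.

A call reveals only one random sign. For $\beta\le1/2$, the Kullback–Leibler divergence between the two laws of that sign is $\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2$.

Any test between two laws at divergence $\mathsf K$ errs with probability at least $\frac14e^{-\mathsf K}$ under one of them (Tsybakov, 2009, Theorem 2.2). Use the sign of the output as the test. On one of the two instances,

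$$\Pr\Big(h(\hat x)\ge\frac\mu2|x^*|^2\Big)\ge\frac14e^{-4N\beta^2}.\tag{22}$$

For part 1, put $\beta_0=\max\{1/n,4\sqrt{\mu\epsilon}/\sigma\}\le1/6$. Choose an attainable $\beta\in[\beta_0,3\beta_0]$, and let $a=4\sqrt{\mu\epsilon}/\beta\le\sigma$. Then $|x^*|=4\sqrt{\epsilon/\mu}\le R$. By (22), $\mathbb E\,h(\hat x)\ge2\epsilon e^{-4N\beta^2}$, so the guarantee requires $N\ge\ln2/(36\beta_0^2)$.

For part 2, choose an attainable $\beta\in\{1/n,2/n\}$ and let $a=\mu R/\beta$. By (22), the error is at least $\mu R^2/2>\epsilon$ with probability at least $\frac14e^{-16N/n^2}$. Both claims follow. ∎
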